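# Nonparametric quantile treatment effects under endogeneity with variable treatment intensity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which quantile treatment effects (QTE) a valid binary instrument identifies when the treatment is ordered but *not binary*, and the only behavioural restriction is that the instrument never lowers anybody's treatment. The treatment takes finitely many values or ranges over a compact interval. The complier outcome distributions satisfy regularity conditions, which include smoothness in the second case.

We show that the two moment conditions proposed by Frölich and Melly for a binary treatment have a solution at every $\tau$. Its slope is a convex combination of unconditional complier QTE. The quantile levels involved are an observable function of the treatment margin, whose mean under the complier shares is $\tau$. This is a quantile counterpart of the average causal response theorem of Angrist and Imbens. For a continuous treatment we prove the converse: along a smooth curve of interior quantile levels, no other number is guaranteed to be an average of complier QTE. We derive the sharp identified sets and show that, with a binary instrument, rank invariance adds no information about complier QTE. Under a local identification condition and first-step rate conditions, the slope is estimated efficiently at $\sqrt n$ rate.

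Keywords: Quantile treatment effects, ordered treatments, instrumental variables, rank invariance

JEL classification: C14, C21, C26

## 1 Introduction

Many treatments whose distributional effects matter for policy come in amounts, such as years of schooling, hours of training or the dose of a drug. For average effects this causes little difficulty. If the instrument moves everybody in the same direction, the Wald ratio is a convex combination of average effects for the compliers at the different treatment margins (Angrist and Imbens, 1995; Angrist, Graddy, and Imbens, 2000; recently Chernozhukov, Fernández-Val, Newey, and Quintas-Martinez, 2026). In this paper we prove a corresponding theorem for *quantile* effects and, for continuous treatments, its *converse*.

For a binary treatment, the complier distributions and QTE were identified by Imbens and Rubin (1997), Abadie, Angrist, and Imbens (2002) and, unconditionally on covariates, by Frölich and Melly (2007, 2013), henceforth FM. Melly and Wüthrich (2017) give a survey. The 2007 draft of FM leaves two matters open: non-binary treatments, and the combination of monotonicity in the choice equation with monotonicity in the outcome equation, i.e. rank invariance.

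For a non-binary treatment, the identification results that we know of use additional structure. Chernozhukov and Hansen (2005), Feng (2020) and Fusejima (2020) use rank similarity together with rich instruments or exogenous covariates. Imbens and Newey (2009) use a scalar unobservable in the choice equation. Torgovitsky (2015) and D'Haultfœuille and Février (2015) use scalar unobservables in both equations. Chernozhukov, Fernández-Val, Han, and Wüthrich (2026) restrict the copula. Monotonicity in the instrument alone does not identify the potential outcome distributions (Hoderlein, Holzmann, Kasy, and Meister, 2017).

We ask what it does identify. We consider a binary instrument and a bounded ordered treatment, under the regularity conditions of Assumption 2, and obtain three main results.

First, the moment conditions of FM can be solved for any such treatment. The resulting slope is a convex combination of complier QTE at observable quantile levels (Theorem 1).

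Second, for a continuous treatment there is no alternative. Fix a smooth curve that assigns a quantile level in $(0,1)$ to each margin. The data guarantee that a number is an average of the QTE at these levels if and only if both the number and the levels come from those moment conditions (Theorem 3). We also characterize the identified averages with known, bounded and continuously differentiable weights (Theorem 5).

Third, every model has a rank invariant twin with the same observables and the same complier QTE (Theorem 2). With a binary instrument, combining the two monotonicity assumptions therefore reveals nothing more about the compliers.

The closest earlier results concern a binary treatment. There, Wüthrich (2020) showed that the estimands of Chernozhukov and Hansen are complier QTE at transformed levels (see also Yu, 2016), and Vuong and Xu (2017) analyzed the combination of both assumptions. We borrow from Kasy (2022) the idea of reading identification off a continuity equation. Our bounds for discrete treatments use positive parts of density differences, as do Kwon and Roth (2024), and have the contamination form of Horowitz and Manski (1995).

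Section 2 contains the identification results and Section 3 the estimator. All proofs are in the appendix.

## 2 Nonparametric Quantile Treatment Effects

### 2.1 QTE weighting estimator

Let the treatment $D$ take values in $\{0,\dots,J\}$ or in $[0,1]$. Let $Y(t)$ be the potential outcome at treatment value $t$, and $D^z$ the potential treatment at instrument value $z\in\{0,1\}$. We observe covariates $X$, the instrument $Z$, $D=D^Z$ and $Y=Y(D)$. Write $p(x)=\Pr(Z=1|X=x)$.

**Assumption 1:**

i) Monotonicity: $D^1\ge D^0$

ii) Independent instrument: $(Y(\cdot),D^0,D^1)\perp\!\!\!\perp Z\mid X$

iii) Common support: $0<p(X)<1$ a.s.

iv) Continuous outcome: $Y$ has no atoms given $(D,X,Z)$.

The covariates need not be exogenous. Define
$$W=\frac{Z-p(X)}{p(X)(1-p(X))},$$
which is the weight of FM without their factor $2D-1$. For bounded $\psi$,
$$E[W\psi(D,Y)|X]=E\left[\psi(D^1,Y(D^1))-\psi(D^0,Y(D^0))\,|\,X\right].\tag{1}$$

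The *compliers at margin* $t$ are $\mathcal C_t=\{D^0<t\le D^1\}$. Their share is $c(t)=E[W1(D\ge t)]$. We write $\Delta(t,u)$ for their unconditional QTE at level $u\in(0,1)$, defined as follows.

For a discrete treatment the margins are $j=1,\dots,J$, and $\int\cdot\,dt$ stands for the sum over them. Let
$$N_j^-(y)=\Pr(Y(j-1)\le y,\ \mathcal C_j),\qquad N_j^+(y)=\Pr(Y(j)\le y,\ \mathcal C_j).$$
Then $\Delta(j,u)$ is the $u$ quantile of $N_j^+/c(j)$ minus that of $N_j^-/c(j)$.

For a continuous treatment let
$$H(t,y)=\Pr(Y(t)\le y\,|\,\mathcal C_t),\qquad N=cH,\qquad v(t,y)=E[Y'(t)\,|\,Y(t)=y,\ \mathcal C_t],$$
and let $Q(t,\cdot)$ be the inverse of $H(t,\cdot)$. We put
$$\Delta(t,u)=v(t,Q(t,u)).$$
This is the expression of Hoderlein and Mammen (2007) for the derivative at $s=t$ of the $u$ quantile of $Y(s)$ in the fixed population $\mathcal C_t$.

Versions conditional on $X=x$ are written $c(t|x)$, $H(t,y|x)$ and so on. Subscripts $t,y,u$ on functions of several variables denote partial derivatives. "Smooth" means infinitely differentiable.

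**Assumption 2:** One of the following holds.

(D) The treatment is discrete and $c(j)>0$ for every margin. Given $\mathcal C_j$ and $X$, the distribution functions of $Y(j-1)$ and $Y(j)$ are continuous and strictly increasing on $\mathbb R$.

(C) The treatment ranges over $[0,1]$, $X$ has compact support, and the paths $Y(\cdot)$ have a common Lipschitz constant. For some $k_0,k_1\ge0$ and all $0<t<1$,
$$c(t|x)=t^{k_0}(1-t)^{k_1}\gamma(t|x).$$
The functions $\gamma(t|x)$, $H(t,y|x)$ and $v(t,y|x)$ extend smoothly to $(t,y)\in[0,1]\times\mathbb R$, and they and their derivatives are continuous in $(t,y,x)$. On this set $\gamma>0$, $H_y>0$, and $H(t,\cdot|x)$ is a distribution function.

In case (C), quantities at the margins $0$ and $1$ are defined by continuity. A *model* is a joint law of $(X,Z,D^0,D^1,Y(\cdot))$ satisfying Assumptions 1 and 2. It is *compatible* if it generates the observed law. It is *rank invariant* if $Y(t)=\varphi(t,X,U)$, where $U$ is a scalar independent of $Z$ given $X$, and $\varphi$ is strictly increasing in $U$.

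Consider the moment conditions
$$E\left[W\{1(Y\le a+bD)-\tau\}\right]=0,\qquad E\left[WD\{1(Y\le a+bD)-\tau\}\right]=0.\tag{2}$$
For binary $D$ they are equivalent to those of FM. We call a curve $\ell$ *balanced* if $E[W1(Y\le\ell(D))]=0$. The first condition in (2) says that the line $\ell(t)=a+bt$ is balanced. To a curve we attach the observable *level function*
$$u^\ell(t)=\frac{E[W1(D\ge t)1(Y\le \ell(D))]}{E[W1(D\ge t)]}.\tag{3}$$
Since $D=\int1(D\ge t)dt$, the second condition in (2) says that
$$\int u^\ell(t)c(t)dt=\tau\int c(t)dt.$$
Hence the levels average to $\tau$ under the weights of Angrist and Imbens.

**Theorem 1 (Identification: Weighting)** *Let Assumptions 1 and 2 hold.*

*a) For every $\tau\in(0,1)$, the equations (2) have a solution.*

*b) For every balanced line $\ell(t)=a+bt$ there are weights $\omega\geq0$ with $\int\omega\,dt=1$ such that*
$$b=\int\omega(t)\,\Delta(t,h(t))\,dt.$$
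*Here $h$ is the rank of the line among the compliers: $h(j)=N_j^-(\ell(j-1))/c(j)$ in case (D), and $h(t)=H(t,\ell(t))$ in case (C).*

*c) The slope is also a convex combination of QTE at the observable levels (3). That is, there are margins $t,t'$ at which $u^\ell\in(0,1)$ and*
$$\Delta(t,u^\ell(t))\le b\le\Delta(t',u^\ell(t')).$$

For $J=1$ the solution has $u^\ell(1)=\tau$ and $b=\Delta(1,\tau)$, which is the result of FM. In general it need not be unique, and the theorem applies to every solution.

In case (C), part b) says that $b$ is the average marginal effect among the compliers whose potential outcome lies on the line. The ranks $h$ are unknown, and part c) replaces them by known ones. The proof gives
$$c(t)\,|h(t)-u^\ell(t)|\le\tfrac12\int_0^1\left(|v-b|N_y\right)(s,\ell(s))\,ds,$$
so the two agree when the effect is constant along the line. Otherwise $u^\ell$ may leave $(0,1)$ at some margins, which part c) does not use.

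### 2.2 Sharp identified sets

With a binary treatment, the instrument moves people only into $D=1$ and only out of $D=0$. At an intermediate treatment value some compliers arrive, others leave, and others pass by without being observed there. The data show only the net change.

For a discrete treatment, let $\bar W=E[W|Y,D,X]$ and
$$A_j(y)=E[\max(\bar W,0)1(D=j,Y\le y)],\qquad B_j(y)=E[\max(-\bar W,0)1(D=j,Y\le y)],$$
and put $s_j=c(j)-A_j(\infty)$. For a continuous treatment, define the observable function
$$g(t,y)=\frac{\partial}{\partial t}E[W1(D\ge t,Y\le y)].$$
As shown in the appendix, every compatible model satisfies, both unconditionally and given $X$,
$$N_t+vN_y=g,\qquad 0<t<1.\tag{4}$$

**Theorem 2 (Sharp identified sets)**

*a) For a discrete treatment, the identified set under Assumption 1 alone consists of the families*
$$N_j^+=A_j+T_j,\qquad N_j^-=B_{j-1}+T_{j-1},\qquad j=1,\dots,J,$$
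*where $T_0=T_J=0$ and, for $0<j<J$, $T_j$ is $s_j$ times an arbitrary distribution function.*

*b) Under Assumptions 1 and 2(C), $H(0,\cdot|x)$ and $H(1,\cdot|x)$ are identified. Let $\tilde H(t,y|x)$ and a bounded $\tilde v(t,y|x)$ have the regularity stated in (C). They belong to a compatible model if and only if, for almost every $x$, $\tilde H$ has these two end values and $(c\tilde H,\tilde v)$ satisfies (4).*

*c) Under Assumptions 1 and 2, every model has a compatible rank invariant twin with the same complier distributions and the same QTE at all margins and levels, both unconditionally and given $X$.*

With $A^{-1}(m)=\inf\{y:A(y)\ge m\}\in[-\infty,\infty]$, part a) gives the sharp bounds
$$A_j^{-1}(\tau c(j)-s_j)-B_{j-1}^{-1}(\tau c(j))\ \le\ \Delta(j,\tau)\ \le\ A_j^{-1}(\tau c(j))-B_{j-1}^{-1}(\tau c(j)-s_{j-1}).$$

One might have hoped for an estimand that always averages the QTE at one and the same level. Three treatment values already rule this out. Let $(D^0,D^1)$ equal $(0,1)$, $(1,2)$ and $(0,2)$ with probabilities $2/7$, $2/7$ and $3/7$. Up to small normal errors, let $Y(0)=0$ and $Y(2)=2$, and let $Y(1)$ be $-1$ for the first type and $3$ for the second. For the third type $Y(1)$ is never observed. If it equals $1$, both median effects are close to $1$. If it equals $-1$ or $3$ with equal probability, both are close to $-1$.

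### 2.3 The converse for continuous treatments

We now let the researcher choose a quantile level for each margin, possibly depending on the observed law. We ask only that a number be *some* average of the corresponding QTE. The weights may be unknown and may differ between models.

**Theorem 3 (Converse)** *Let Assumptions 1 and 2(C) hold. Let $u:[0,1]\to(0,1)$ be smooth and $b\in\mathbb R$. The following are equivalent.*

*i) In every compatible model, $b$ is a convex combination of the effects $\Delta(t,u(t))$, $t\in[0,1]$.*

*ii) The same holds in every compatible rank invariant model.*

*iii) There is an $a$ such that $(a,b)$ solves (2) for $\tau=\int uc\,dt/\int c\,dt$, and $u$ is the level function of the line $a+bt$.*

The model contains no linearity assumption. The straight line in (2) is forced by the requirement that the estimand have a causal interpretation.

For a constant level $u\equiv\tau$, an average is identified in this sense if and only if some $(a,b)$ satisfies
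$$E\left[W1(D\ge t)\{1(Y\le a+bD)-\tau\}\right]=0\quad\text{for all }t\in[0,1].$$
These are a continuum of restrictions on two parameters. Allowing a fixed band of levels does not remove the difficulty.

**Proposition 4** *Let Assumptions 1 and 2(C) hold, $0<\tau_1\le\tau_2<1$ and $b<Q(1,\tau_1)-Q(0,\tau_2)$. Then some compatible rank invariant model has $\Delta(t,u)>b$ for all $t\in[0,1]$ and all $u\in[\tau_1,\tau_2]$.*

For example, let $V$ be uniform and $\varepsilon$ an independent standard normal variable. Let $D^0=V$, let $D^1\in[0,1]$ solve $D^1(1+D^1)=2V$, and let $Y(t)=-t+\eta V+\varepsilon$. Assumption 2(C) holds with $c(t)=t(1-t)/2$, and everybody's effect is $-1$. Here $Q(0,\cdot)$ is the standard normal quantile function and $Q(1,u)=Q(0,u)+\eta-1$. For large $\eta$, the same data therefore arise from a model whose QTE are positive at every margin and every level in $[\tau_1,\tau_2]$. Hence *no estimand is always an average of complier QTE at levels bounded away from zero and one*. The levels have to adapt to the data, as they do in (3).

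We next consider averages with *known* weights. Let $w(t,y,u)$ be bounded and continuously differentiable on $(0,1)\times\mathbb R\times(0,1)$. It may change sign and may depend on the observed law. Define
$$I=\int_0^1\!\!\int_0^1w(t,Q(t,u),u)\,\{\Delta(t,u)-b\}\,c(t)\,du\,dt.$$
Whenever the total weight is nonzero, the $w$-weighted average of the QTE equals $b$ if and only if $I=0$.

**Theorem 5 (Known weights)** *Under Assumptions 1 and 2(C), $I$ takes the same value in all compatible models if and only if*
$$w_t+b\,w_y+\frac{g(t,y)-c'(t)u}{c(t)}\,w_u=0\quad\text{everywhere.}\tag{5}$$

*a) If $w$ does not depend on $u$, (5) means that $w=K'(y-bt)$ for some function $K$. Then $I=E[WK(Y-bD)]$ whenever this expectation exists.*

*b) If $w$ does not depend on $y$, and $g(t,\cdot)$ is nonconstant for a dense set of $t$, (5) means that $w$ is constant.*

The averages in a) solve smoothed versions of the balance condition. The condition on $g$ in b) says that the instrument changes the joint distribution of treatment and outcome on every interval of treatment values. Under this condition, the average causal response is the only identified average whose weights are a bounded, continuously differentiable function of margin and quantile level. In particular the effect on Gini's mean difference, which has $w\propto2u-1$, is not identified.

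### 2.4 Relationship to Chernozhukov and Hansen

Without covariates, the linear estimand of Chernozhukov and Hansen (2005, 2006) solves $\Pr(Y\le a+bD|Z=z)=\tau$ for $z=0,1$. This is a balanced line, indexed differently from (2). By Theorem 1, its slope is an average of complier QTE even if both linearity and rank similarity fail.

Theorem 2c) shows what rank invariance adds to monotone choice. The next result shows what monotone choice adds to rank invariance, when the target is the quantile in the entire population.

**Proposition 6** *Let Assumptions 1 and 2(C) hold without covariates. Let $\ell$ be a smooth curve and $\tau\in(0,1)$. Some compatible rank invariant model has $\Pr(Y(t)\le\ell(t))=\tau$ for all $t$ if and only if*
$$\Pr(Y\le\ell(D)|Z=z)=\tau\quad(z=0,1)\qquad\text{and}\qquad 0<u^\ell(t)<1\quad(0<t<1).$$

Monotone choice thus contributes only inequalities on the level function. This contrasts with the point identification of Torgovitsky (2015) and D'Haultfœuille and Février (2015), who assume that the choice equation is monotone in a scalar *unobservable*. For a binary treatment, monotonicity in the instrument is equivalent to such a representation (Vytlacil, 2002). For a continuous treatment the two assumptions have very different consequences.

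### 2.5 Extension to non-binary instruments

FM use only the two extreme values of a non-binary instrument, which give the largest group of compliers. For a continuous treatment, finitely many intermediate values do not weaken the converse results for this group.

**Proposition 7** *Let $Z\in\{0,\dots,L\}$ with $D^0\le\dots\le D^L$. Let the analogues of Assumption 1 ii)–iv) hold, and let Assumption 2(C) hold for each adjacent pair, with common $k_0,k_1$. Define the compliers by the pair $(D^0,D^L)$ and put*
$$W=\frac{1(Z=L)}{\Pr(Z=L|X)}-\frac{1(Z=0)}{\Pr(Z=0|X)}.$$
*Then Theorem 3, Proposition 4 and Theorem 5, with the references to rank invariance removed, remain true when compatible models must reproduce the data at all $L+1$ instrument values.*

## 3 Asymptotic properties

We return to a binary instrument. Solving (2) requires no smoothing over $Y$ or $D$, and the covariates are averaged out. We can therefore use the standard cross-fitted combination of weighting and matching (Chernozhukov et al., 2018).

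Let $\theta=(a,b)'$, $\psi_\theta=(1,D)'\{1(Y\le a+bD)-\tau\}$, $\Phi(\theta)=E[W\psi_\theta]$ and $m_z(\theta,X)=E[\psi_\theta|X,Z=z]$. Define
$$S_\theta=m_1(\theta,X)-m_0(\theta,X)+W\{\psi_\theta-m_Z(\theta,X)\}.$$
Split the sample into a fixed number of folds of equal size. For each fold, use the others to estimate $p$ and the conditional law of $(D,Y)$ given $(X,Z)$. Let $\hat m_z$ be the integral of $\psi_\theta$ under this estimated probability law. Let $\hat\Phi(\theta)$ be the sample mean of the resulting $\hat S_\theta$, and let $\hat\theta$ minimize $|\hat\Phi|$ over a compact set $\Theta$, up to $o_p(n^{-1/2})$.

**Assumption 3:**

i) The data are i.i.d., and $p$ and $\hat p$ are bounded away from $0$ and $1$.

ii) $\Phi$ has a unique zero $\theta_0$ in $\Theta$. It is interior, and $\Phi$ has a nonsingular derivative $\Gamma$ there.

iii) The $L_2$ errors $\|\hat p-p\|$ and $\max_z\sup_\theta\|\hat m_z-m_z\|$ are $o_p(1)$, and their product is $o_p(n^{-1/2})$.

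**Theorem 8 (Asymptotic distribution)** *Under Assumptions 1 and 3,*
$$\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N\left(0,\ \Gamma^{-1}E[S_{\theta_0}S_{\theta_0}']\,\Gamma'^{-1}\right).$$
*This variance is the efficiency bound for $\theta_0$ in the nonparametric model for the observed law.*

## 4 Conclusions

Under monotone choice and our regularity conditions, the estimating equations of FM retain a causal meaning for ordered treatments. Their slope averages complier QTE, and the level function (3), which should be reported with it, shows which quantiles are involved. For a continuous treatment, these are the only averages that the data guarantee along a smooth curve of interior levels. With a binary instrument, rank invariance does not change this. We have not treated unbounded treatments, continuous instruments, or rank invariance with more than two instrument values.

## A Appendix (Proof of theorems)

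### A.1 Preliminary identities

The identities below hold both unconditionally and given $X$. We use the same symbol for a distribution function and its measure. By (1), telescoping and the chain rule give
$$E[W\psi(D,Y)]=\sum_j\left\{\int\psi(j,y)dN_j^+(y)-\int\psi(j-1,y)dN_j^-(y)\right\}\quad\text{in case (D)},\tag{6}$$
$$E[W\psi(D,Y)]=\iint(\psi_t+v\psi_y)N_y\,dy\,dt\quad\text{in case (C)}.\tag{7}$$
In (7), $\psi$ is any function with bounded continuous derivatives for which the left side exists.

For the rest of this subsection consider case (C). Let $\ell$ be a smooth curve, $r(s)=Y(s)-\ell(s)$, and $K$ a smooth step function. For every individual,
$$1(D^1\ge t)K(r(D^1))-1(D^0\ge t)K(r(D^0))=1(\mathcal C_t)K(r(t))+\int_t^11(\mathcal C_s)K'(r(s))r'(s)ds.$$
Take expectations and let $K$ decrease to $1(\cdot\le0)$. Since $N_y$ and $v$ are continuous, we obtain for $0<t<1$
$$c(t)u^\ell(t)=N(t,\ell(t))+\int_t^1\{\ell'(s)-v(s,\ell(s))\}N_y(s,\ell(s))\,ds.\tag{8}$$
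The same argument at $t=0$ gives
$$E[W1(Y\le\ell(D))]=\int_0^1\{\ell'(s)-v(s,\ell(s))\}N_y(s,\ell(s))\,ds.\tag{9}$$

Differentiating (8) for constant $\ell$ proves (4), which can be written as
$$\frac gc=\frac{c'}{c}H+H_t+vH_y,\qquad\text{where}\quad\frac{c'}{c}=\frac{k_0}{t}-\frac{k_1}{1-t}+\frac{\gamma'}{\gamma}.\tag{10}$$

For a balanced curve, (8) and (9) give
$$M(t):=N(t,\ell(t))-c(t)u^\ell(t)=\int_0^t(\ell'-v)N_y\,ds=-\int_t^1(\ell'-v)N_y\,ds,\tag{11}$$
with the integrands evaluated on the curve. Substituting $s=t\sigma$ in the first integral and $1-s=(1-t)\sigma$ in the second shows that $M/c$ is smooth on $[0,1]$ and vanishes at both ends. Hence $u^\ell$ is smooth on $[0,1]$, and $u^\ell(i)=H(i,\ell(i))$ for $i=0,1$.

Finally, let $u:[0,1]\to(0,1)$ be smooth and $y(t)=Q(t,u(t))$. Differentiating $N(t,y(t))=c(t)u(t)$ and using (4) gives, for $0<t<1$,
$$\Delta(t,u(t))=y'(t)+\frac{e(t,y(t))}{N_y(t,y(t))},\qquad e(t,y):=g(t,y)-(cu)'(t).\tag{12}$$
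The function $e$ is the same in all compatible models.

### A.2 Proof of Theorem 1

*Part a).* Let $\mu_z$ be the law of $(D^z,Y(D^z))$ and $\mu=(\mu_0+\mu_1)/2$. Define
$$F_b(d,y)=\mu(Y-bD\le y-bd).$$
By Assumption 1 iv), $F_b$ is uniformly distributed under $\mu$ and is pointwise continuous in $b$. As $b\to\infty$ it converges to
$$F_\infty(d,y)=\mu(D>d)+\mu(D=d,Y\le y),$$
and as $b\to-\infty$ to the same expression with $D<d$. These limits are uniform as well. By dominated convergence,
$$G(b,s)=\int(1,d)'\{1(F_b(d,y)\le s)-\tau\}\,d(\mu_1-\mu_0)$$
is continuous on the compact rectangle $[-\infty,\infty]\times[0,1]$.

Since $E[WD]=\int c\,dt>0$, we have $G_2(b,0)<0<G_2(b,1)$.

At $b=\infty$, the set $\{F_\infty\le s\}$ has the form $\{D>t\}\cup\{D=t,Y\le y\}$ with $y\in[-\infty,\infty]$. Nobody leaves such a set when the instrument is switched on, so $G_1(\infty,s)\ge0$. Moreover $G(\infty,s)\ne0$:

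- If $t=0$, then $G_2=(1-\tau)E[WD]>0$.
- If $t$ is the largest treatment value, then $G_2=tG_1-\tau E[WD]$.
- If $t$ is interior in case (D), then (6) gives $G_1=N_t^+(y)+c(t+1)-N_{t+1}^-(y)>0$.
- If $t$ is interior in case (C), then $\mu_1-\mu_0$ vanishes on $\{D=t\}$, because (8) with constant $\ell$ is continuous in $t$. Hence $G_1=c(t)>0$.

Applying the same reasoning to complements gives $G_1(-\infty,s)\le0$ and $G(-\infty,s)\neq0$.

The Poincaré–Miranda theorem states that a continuous map on a rectangle has a zero if each component has weakly opposite signs on the corresponding pair of opposite sides. So $G$ has a zero $(b,s)$, and we have shown that it is not on the boundary. Any $a$ with $\mu(Y-bD\le a)=s$ then solves (2).

*Parts b) and c), case (D).* Write $\ell_j=\ell(j)$ and
$$M_j=\sum_{i\le j}\{N_i^+(\ell_i)-N_i^-(\ell_{i-1})\}.$$
Then $M_0=0$, and $M_J=0$ by (6) and balance. By the definition of $h(j)$,
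$$N_j^-(\ell_{j-1})-N_j^+(\ell_j)=N_j^+\big(\ell_{j-1}+\Delta(j,h(j))\big)-N_j^+(\ell_{j-1}+b).$$
As $N_j^+$ is strictly increasing, this equals $\omega_j\{\Delta(j,h(j))-b\}$ for some $\omega_j>0$. Summing over $j$ and normalizing proves b).

Applying (6) to $\psi=1(d\ge j,\ y\le\ell(d))$ gives
$$c(j)u^\ell(j)=N_j^+(\ell_j)-M_j=N_j^-(\ell_{j-1})-M_{j-1}.$$
Let $j\ge1$ be the first index with $M_j\le0$. Then $M_{j-1}\ge0$, so
$$N_j^+(\ell_j)\le c(j)u^\ell(j)\le N_j^-(\ell_{j-1}).$$
It follows that $u^\ell(j)\in(0,1)$ and $\Delta(j,u^\ell(j))\ge\ell_j-\ell_{j-1}=b$. The first index $j\geq1$ with $M_j\ge0$ gives the opposite inequality.

*Parts b) and c), case (C).* Part b) is (9) with $\omega(t)\propto N_y(t,\ell(t))$.

At every zero $t\in[0,1]$ of $M$ we have $u^\ell(t)=H(t,\ell(t))\in(0,1)$, and hence $\Delta(t,u^\ell(t))=v(t,\ell(t))$. Suppose that $v(t,\ell(t))<b$ at all zeros, which include $0$ and $1$. By (11), $M$ is positive just to the right of $0$ and negative just to the left of $1$. At its first interior zero $M'\le0$, that is $v\ge b$, a contradiction. So $v\ge b$ at some zero. Symmetrically, $v\le b$ at some zero. ∎

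### A.3 Proof of Theorem 2

*Part a).* Regard all measures as measures in $(x,y)$, and let $\mu_{zj}$ be the law of $(X,Y(j))$ on $\{D^z=j\}$. By (1), $A_j$ and $B_j$ are the positive and negative parts of $\mu_{1j}-\mu_{0j}$. Since
$$1(D^1=j)-1(D^0=j)=1(\mathcal C_j)-1(\mathcal C_{j+1}),$$
we have $N_j^+-N_{j+1}^-=A_j-B_j$, where $N_0^+=N_{J+1}^-=0$. Minimality of the Jordan decomposition gives the stated form with $T_j\ge0$.

Conversely, fix $x$. Assign the mass $\min(\mu_{0j},\mu_{1j})$ to individuals with $D^0=D^1=j$. Let $\alpha_j$ and $\beta_j$ be the masses of $A_j$ and $B_j$ given $x$. By the first step, $\alpha_0=0$ and
$$\alpha_j\le c(j|x)=\sum_{i<j}(\beta_i-\alpha_i),\qquad\text{i.e.}\qquad\sum_{i\le j}\alpha_i\le\sum_{i\le j-1}\beta_i.$$
For the remaining individuals, the quantile coupling of $D^0\sim\beta$ and $D^1\sim\alpha$ therefore has $D^1>D^0$. Draw their $Y(D^0)$ from the normalized $B_{D^0}$ and their $Y(D^1)$ from the normalized $A_{D^1}$, given $x$. This reproduces the observed law. After integrating over $x$, the individuals with $D^0<j<D^1$ have mass $s_j$. Their $Y(j)$ is never observed and can be drawn from $T_j/s_j$. All other potential outcomes are arbitrary.

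*Part b), necessity.* Equation (4) was shown in A.1. If $k_0>0$, (10) gives $tg/c\to k_0H(0,y|x)$ as $t\to0$. If $k_0=0$, (8) and (9) give $N(0,y|x)=-E[W1(D=0,Y\le y)|X=x]$. In both cases $H(0,\cdot|x)$ is identified. The other end is analogous.

*Part b), sufficiency, and part c).* We construct a rank invariant model for each $x$. All steps are measurable in $x$, which we suppress.

In case (C), let $\tilde N=c\tilde H$. By (4), $\tilde v\tilde N_y-vN_y=-(\tilde N-N)_t$. Replacing $(N,v)$ by $(\tilde N,\tilde v)$ therefore changes the right side of (7) by
$$\iint\{\psi_t(\tilde N-N)_y-\psi_y(\tilde N-N)_t\}\,dy\,dt.$$
For smooth $\psi$ with compact support in $[0,1]\times\mathbb R$, this is zero by integration by parts, because $\tilde N=N$ at $t=0,1$. So (7) holds for $(\tilde N,\tilde v)$ and such $\psi$.

Let $q(t,r)$ solve $q_t=\tilde v(t,q)$ with $q(0,r)=r$. As $\tilde v$ is smooth and bounded, $q(t,\cdot)$ is an increasing diffeomorphism of $\mathbb R$. Its inverse $R(t,\cdot)$ satisfies $R_t+\tilde vR_y=0$. Let $\sigma^t$ be the image of the measure $\tilde N(t,\cdot)$ under $R(t,\cdot)$.

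In case (D), let $q(0,r)=r$ and $q(j,\cdot)=(N_j^+)^{-1}\circ N_j^-\circ q(j-1,\cdot)$. If $c(j|x)=0$, put $q(j,\cdot)=q(j-1,\cdot)$ instead. Let $R(j,\cdot)$ be the inverse of $q(j,\cdot)$. The image of $N_j^+$ under $R(j,\cdot)$ equals the image of $N_j^-$ under $R(j-1,\cdot)$. Call it $\sigma^j$.

In both cases, let $\pi_z$ be the observed law of $(D,R(D,Y))$ given $Z=z$. Apply (6) or (7) to $\psi(d,y)=f(d)\kappa(R(d,y))$, with $f$ and $\kappa$ smooth and $\kappa$ compactly supported. This gives
$$\int f(d)\kappa(r)\,d(\pi_1-\pi_0)=\int f'(t)\left(\int\kappa\,d\sigma^t\right)dt,$$
where $f'(j)=f(j)-f(j-1)$ in case (D).

Taking $f=1$ shows that $R$ has the same marginal law $\pi$ under $\pi_0$ and $\pi_1$. Writing $f(d)=f(0)+\int f'(t)1(d\ge t)dt$ then gives
$$\pi_1(D\ge t,R\in\cdot)-\pi_0(D\ge t,R\in\cdot)=\sigma^t\ge0.\tag{13}$$
In case (C) this holds first for almost every $t$, and then for all $t\in(0,1)$ by left continuity. Hence, for $\pi$-almost every $r$, the law of $D$ given $R=r$ is stochastically larger under $\pi_1$ than under $\pi_0$.

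Draw $U\sim\pi$, a uniform variable $V$ and the instrument $Z$ independently. Let $D^z$ be the $V$ quantile of $D$ given $R=U$ under $\pi_z$, and put $Y(t)=q(t,U)$. Then $D^1\ge D^0$ and $(D^z,U)\sim\pi_z$, so the observed law is reproduced.

By (13), $\Pr(\mathcal C_t,U\in\cdot)=\sigma^t$. The complier distributions are therefore $N_j^\pm$ in case (D) and $\tilde N$ in case (C). In case (C) we also have $Y'(t)=\tilde v(t,Y(t))$. This proves sufficiency in b). It also proves c), taking $(\tilde H,\tilde v)=(H,v)$ in case (C). ∎

### A.4 A deformation lemma

Call a smooth function $\phi$ on $[0,1]\times\mathbb R$ *admissible* if $\phi_y>0$, and $\phi(t,y)=y$ whenever $t\in\{0,1\}$ or $|y|$ exceeds some constant.

**Lemma 9** *Let Assumptions 1 and 2(C) hold.*

*a) For every admissible $\phi$, some compatible rank invariant model has $\tilde H(t,y)=H(t,\phi(t,y))$.*

*b) Let $m$ and $\lambda>0$ be smooth on $[0,1]$, with $m=0$ and $\lambda=1$ at both ends. Given a compact set of levels in $(0,1)$, $\phi$ can be chosen so that for these levels*
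$$\tilde Q(t,u)=m(t)+\lambda(t)Q(t,u),\qquad \tilde N_y(t,\tilde Q(t,u))=N_y(t,Q(t,u))/\lambda(t).$$

*Proof.* a) For each $x$, put $\tilde H(t,y|x)=H(t,\phi(t,y)|x)$ and solve (4) for
$$\tilde v=\frac{vH_y-(\tilde H-H)_t-(c'/c)(\tilde H-H)}{\tilde H_y}.$$
Since $\tilde H-H$ vanishes at $t=0,1$, it equals $t(1-t)$ times a smooth function whose derivatives are jointly continuous in $(t,y,x)$. By (10), $\tilde v$ thus has the required regularity. It equals $v$ outside a compact set of $(t,y,x)$, so it is bounded. Apply the construction of A.3 and integrate over $x$.

b) Let $\Xi^s$ and $\Lambda^s$ be the flows of compactly supported smooth vector fields that equal $1$ and $y$, respectively, on a sufficiently large interval. Take $\phi(t,\cdot)$ to be the inverse of $\Xi^{m(t)}\circ\Lambda^{\log\lambda(t)}$. ∎

### A.5 Proof of Theorem 3

Statement iii) implies i) by Theorem 1c), and i) implies ii). Assume ii), and let $y_0(t)=Q(t,u(t))$ in the true model.

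*Step 1: The effects that can be produced.* Let $y$ be a smooth curve with the same end values as $y_0$. Let $\lambda>0$ be smooth and equal to $1$ at both ends. Lemma 9b) with $m=y-\lambda y_0$, together with (12), gives a compatible rank invariant model with
$$\tilde\Delta(t,u(t))=y'(t)+\lambda(t)\mathcal E(t),\qquad \mathcal E(t)=\frac{e(t,y(t))}{N_y(t,y_0(t))}.\tag{14}$$
Applying (12) to the true model,
$$\mathcal E(t)=\Delta(t,u(t))-y_0'(t)+\frac{g(t,y(t))-g(t,y_0(t))}{c(t)H_y(t,y_0(t))}.$$
By (10), the last ratio tends to $k_i\{y'(i)-y_0'(i)\}$ as $t\to i\in\{0,1\}$. Hence $\mathcal E$ is continuous on $[0,1]$, and
$$y'(i)+\mathcal E(i)=\Delta(i,u(i))+(1+k_i)\{y'(i)-y_0'(i)\}.\tag{15}$$

*Step 2: A type of curve that cannot exist.* Suppose that $y'(0)$ and $y'(1)$ are so large that (15) exceeds $b$ for $i=0,1$, and that
$$\text{at each }t\in(0,1),\qquad y'(t)>b\quad\text{or}\quad e(t,y(t))>0.\tag{16}$$
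Then at each $t$ some number $\lambda>0$ satisfies $y'(t)+\lambda\mathcal E(t)>b$. We take $\lambda$ small in the first case of (16), large in the second, and equal to $1$ at the ends. The same number works in a neighbourhood of $t$, and the inequality is preserved under convex combinations of such numbers.

A partition of unity therefore gives a smooth $\lambda>0$, equal to $1$ at the ends, for which (14) exceeds $b$ on all of $[0,1]$. This contradicts ii). The same argument excludes a curve for which all these inequalities are reversed.

*Step 3: The line.* Let $\ell(t)=y_0(0)+bt$ and write $r=y-\ell$, so that $r(0)=0$.

If $y_0(1)>\ell(1)$, we can choose $r$ with $r(1)=y_0(1)-\ell(1)$, with $r'>0$ everywhere, and with $r'$ as large as we like at the ends. This contradicts Step 2. The case $y_0(1)<\ell(1)$ is symmetric. Hence $y_0(1)=\ell(1)$.

Suppose next that $e(t_0,\ell(t_0))>0$ for some $t_0\in(0,1)$. For a small $\delta$, we have $e(t,\ell(t)+r)>0$ whenever $|t-t_0|\le\delta$ and $|r|\le\delta$. Choose a smooth $r$ with $|r|\le\delta$ and $r(0)=r(1)=0$, with $r'>0$ outside $(t_0-\delta,t_0+\delta)$, and with $r'$ large at the ends. This is possible because $r$ may fall inside that interval. Then (16) holds, again a contradiction. The case $e(t_0,\ell(t_0))<0$ is symmetric. Hence $e(t,\ell(t))=0$ for all $t\in(0,1)$.

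*Step 4: Conclusion.* The function $N(t,\ell(t))-c(t)u(t)$ vanishes at both ends, since $\ell(i)=y_0(i)$. By (4), its derivative is $(b-v)N_y+e=(b-v)N_y$, evaluated on the line. By (9) the line is therefore balanced, and (11) gives $u^\ell=u$. The second equation in (2) follows from the choice of $\tau$. ∎

### A.6 Proof of Proposition 4

Choose a line $\ell$ with slope $b_1>b$, $\ell(0)>Q(0,\tau_2)$ and $\ell(1)<Q(1,\tau_1)$. For some $\delta\in(0,1/4)$ and all $u\in[\tau_1,\tau_2]$, we have $\ell-Q\ge\delta$ on $[0,\delta]$ and $\ell-Q\le-\delta$ on $[1-\delta,1]$. Apply Lemma 9b) with
$$\lambda(t)=\frac{\cosh(\kappa(t-1/2))}{\cosh(\kappa/2)},\qquad m=(1-\lambda)\ell.$$
Then $\tilde Q=Q+(1-\lambda)(\ell-Q)$ stays in a compact set that does not depend on $\kappa$. By (10) and (12),
$$\tilde\Delta=b_1-\lambda'(\ell-Q)+\lambda\left[Q_t-b_1+\frac{(c'/c)\{H(t,\tilde Q)-u\}+(H_t+vH_y)(t,\tilde Q)}{H_y(t,Q)}\right].$$

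The difference $H(t,\tilde Q)-u$ is nonnegative on $[0,\delta]$ and nonpositive on $[1-\delta,1]$. So each singular term of $c'/c$ contributes a nonnegative amount near its pole. The bracket is thus bounded below by a constant $-C$ that does not depend on $\kappa$.

On the two end intervals, $-\lambda'(\ell-Q)\ge\delta\kappa\tanh(\kappa/4)\lambda\ge C\lambda$ for large $\kappa$, so that $\tilde\Delta\ge b_1$. On $[\delta,1-\delta]$, both $\lambda$ and $\lambda'$ tend to zero uniformly as $\kappa\to\infty$. Hence $\tilde\Delta>b$ everywhere for large $\kappa$. ∎

### A.7 Proof of Theorem 5

The argument is the classical one for null Lagrangians. Put $f(t,y,n)=w(t,y,n/c(t))$ and $\mathcal Lf=f_t+bf_y+g\,\partial f/\partial n$. Then (5) reads $\mathcal Lf=0$, and
$$I=\iint f(t,y,N)(v-b)N_y\,dy\,dt.$$
For two compatible models, let $\Psi(t,y)=\int_N^{\tilde N}f(t,y,n)dn$. By (4), $N_t+bN_y-g=(b-v)N_y$, and likewise for $\tilde N$. Therefore
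$$\Psi_t+b\Psi_y=f(t,y,N)(v-b)N_y-f(t,y,\tilde N)(\tilde v-b)\tilde N_y+\int_N^{\tilde N}\mathcal Lf\,dn.\tag{17}$$

Suppose that $\mathcal Lf=0$. Integrate (17) over $t\in(0,1)$ along the line $y=r+bt$. The left side gives zero, because $f$ is bounded and $\tilde N=N$ at both ends by Theorem 2b). Now integrate over $r$. Fubini's theorem applies since $f$, $v$ and $\tilde v$ are bounded, and it gives $I=\tilde I$.

Suppose instead that $\mathcal Lf\ne0$ at a point $(t_0,y_0,n_0)$, where $0<n_0<c(t_0)$. By Lemma 9a), there is a compatible model with $N(t_0,y_0)=n_0$. Deform it by $\phi=y+\epsilon\chi(t,y)$, where $\chi\ge0$ is a smooth bump around $(t_0,y_0)$. Then $\tilde N\ge N$, strictly near this point, and $\Psi$ has compact support in the open strip. Integrating (17) gives
$$\tilde I-I=\iint\!\int_N^{\tilde N}\mathcal Lf\,dn\,dy\,dt.$$
This is nonzero when $\epsilon>0$ and the support of $\chi$ are small.

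In a), equation (5) reduces to $w_t+bw_y=0$, and the formula for $I$ is (7). In b), subtracting (5) at two values of $y$ gives $w_u=0$ for a dense set of $t$, hence everywhere. Then (5) gives $w_t=0$. ∎

### A.8 Proof of Proposition 6

In a rank invariant model, $U$ has no atoms by Assumption 1 iv). The events $\{Y(t)\le\ell(t)\}$ are lower sets in $U$. If all of them have probability $\tau$, they coincide outside a single null set with $\{F_U(U)\le\tau\}$. This gives the two equalities. By (1), it also gives $c(t)u^\ell(t)=N(t,\ell(t))$, and hence the inequalities.

Conversely, the conditions imply that $\ell$ is balanced. By A.1, $u^\ell$ is a smooth map from $[0,1]$ to $(0,1)$, and $m(t)=\ell(t)-Q(t,u^\ell(t))$ vanishes at both ends. Lemma 9b) with this $m$ and $\lambda=1$ gives a model with $\tilde N(t,\ell(t))=c(t)u^\ell(t)$.

By (11), this model has $\tilde v(t,\ell(t))=\ell'(t)$. So $\ell$ is one of the paths $q(\cdot,r)$ constructed in A.3. Consequently $\Pr(Y(t)\le\ell(t))=\Pr(U\le r)=\Pr(Y\le\ell(D))=\tau$. ∎

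### A.9 Proof of Proposition 7

The event $\{D^0<t\le D^L\}$ is the disjoint union of the complier events of the adjacent pairs. Thus $c$, $N$ and $vN_y$ for the extreme pair are sums over adjacent pairs, and the extreme pair satisfies Assumption 2(C). The parts of the proofs that concern all compatible models apply unchanged. The other parts use only the models of Lemma 9a), so it suffices to construct these for the full data.

Apply Lemma 9a) with the same $\phi$ to each pair $(z-1,z)$. Given $X$, this yields laws of triples $(D^{z-1},D^z,Y^{(z)}(\cdot))$. The end point $(D^z,Y^{(z)}(D^z))$ of one triple and the starting point of the next have the same law, namely the observed law at $Z=z$. We can therefore draw the triples successively, each conditionally on starting where the previous one ended.

Let $Y(\cdot)$ equal $Y^{(z)}(\cdot)$ on $[D^{z-1},D^z]$, and extend it by constants below $D^0$ and above $D^L$. The paths have a common Lipschitz constant, and the data are reproduced at every instrument value. Each adjacent pair has its deformed functions $(\tilde H,\tilde v)$. Summing over the pairs gives $\tilde N(t,y)=N(t,\phi(t,y))$. ∎

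### A.10 Proof of Theorem 8

Condition on the observations used for the first step. Direct calculation gives
$$E[\hat S_\theta-S_\theta]=E\left[(\hat p-p)\left(\frac{\hat m_1-m_1}{\hat p}+\frac{\hat m_0-m_0}{1-\hat p}\right)\right].\tag{18}$$
This is $o_p(n^{-1/2})$ uniformly in $\theta$.

Half-planes form a VC class and $D$ is bounded, so $\{\psi_\theta\}$ has polynomial uniform covering numbers. By Jensen's inequality, the same bound holds after integrating against any probability kernel. Hence $\{S_\theta\}$ and $\{\hat S_\theta-S_\theta\}$ are bounded classes with polynomial covering numbers and nonrandom constants.

For such a class with $L_2$ radius at most $\sigma$, the expected supremum of the empirical process is of order at most $\sigma\sqrt{\log(C/\sigma)}+n^{-1/2}\log(C/\sigma)$ (Chernozhukov, Chetverikov, and Kato, 2014, Corollary 5.1). For $\{\hat S_\theta-S_\theta\}$ we may take $n^{-1/2}\le\sigma=o_p(1)$. With $\mathbb P_n$ denoting the sample mean, it follows that
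$$\sup_\theta|\hat\Phi(\theta)-\mathbb P_nS_\theta|=o_p(n^{-1/2}).$$

The class $\{S_\theta\}$ is Donsker, and it is $L_2$-continuous in $\theta$ by Assumption 1 iv). So $\hat\theta$ is consistent. Moreover, for any random $\theta\to_p\theta_0$,
$$\hat\Phi(\theta)=\mathbb P_nS_{\theta_0}+\Gamma(\theta-\theta_0)+o_p(|\theta-\theta_0|+n^{-1/2}).$$
Evaluating this at $\theta_0-\Gamma^{-1}\mathbb P_nS_{\theta_0}$ shows that $\hat\Phi(\hat\theta)=o_p(n^{-1/2})$. Evaluating it at $\hat\theta$ then gives
$$\hat\theta-\theta_0=-\Gamma^{-1}\mathbb P_nS_{\theta_0}+o_p(n^{-1/2}),$$
and the central limit theorem applies.

For efficiency, consider submodels $dP_\epsilon=(1+\epsilon s)dP$ with bounded mean-zero $s$. Identity (18), applied under $P_\epsilon$ with the nuisance functions of $P$ as first step, gives
$$\Phi_\epsilon(\theta)=\Phi(\theta)+\epsilon E[S_\theta s]+O(\epsilon^2)$$
uniformly in $\theta$. For small $\epsilon$, $\Phi_\epsilon$ has a zero in $\Theta$ by Brouwer's theorem. Every such zero equals $\theta_0-\epsilon\Gamma^{-1}E[S_{\theta_0}s]+o(\epsilon)$. The scores $s$ are dense among the mean-zero square-integrable functions, so $-\Gamma^{-1}S_{\theta_0}$ is the efficient influence function. ∎
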